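\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title[Minimax rates for hidden diffusions]{Minimax rates for the parameters of hidden discrete-time diffusions with unknown innovation density}
\author{Claude}
\date{Autonomous unpublished manuscript}

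\begin{abstract}
A discrete-time diffusion with parametric drift and diffusion functions is observed with additive noise of known law. The two functions are $s$-H\"older, $s>1$, and not both constant. The innovation density is unknown and $r$-H\"older. Under identifiability, positivity, moment and mixing conditions, we determine the minimax rate for the parameter, in the worst case over such parametric families. For supersmooth noise of order $\gamma$ it is $(\log n)^{-(r+2s-1)/\gamma}$. For ordinary smooth noise of order $\beta$ it is $n^{-(r+2s-1)/(2(r+s+\beta-1))}$ if $s<\beta$, and $n^{-1/2}$ if $s>\beta$. A deconvolution contrast weighted by lagged observations attains these rates in every family, and in one fixed family no estimator does better.

We also show that the loss of the parametric rate is typical when the noise is smooth, for instance Gaussian or log chi-squared. Take a Baire generic Schwartz perturbation of a linear autoregression, and let the parameter move the coefficients in a given Schwartz direction. Then every estimator fails to be $\sqrt n$-consistent outside a meagre set of parameters and innovation densities.
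\end{abstract}

\maketitle

\section{Introduction}

Consider the hidden discrete-time diffusion
\begin{equation}\label{model}
\left\{\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b_{\theta}(X_i)+\sigma_{\theta}(X_i)\eta_{i+1},
\end{array}\right.
\end{equation}
in which only $Y_1,\dots,Y_n$ are observed. The functions $b_\theta$ and $\sigma_\theta$ are specified up to a finite-dimensional parameter $\theta$, and the errors $\varepsilon_i$ have a known density $f_\varepsilon$. The innovations $\eta_i$ are i.i.d., centered and of unit variance. Their density $g$ is unknown. We ask how well $\theta$ can be estimated.

El Kolei and Pelgrin \cite{EP} obtain a $\sqrt n$-consistent estimator from a deconvolution contrast, extending \cite{E} and adapting the nonparametric method of \cite{CLR}. Their contrast contains the stationary density $f_\theta$ of the chain, which must be known up to $\theta$. It also requires $(b_\theta^2+\sigma_\theta^2)f_\theta$ to be smoother than $f_\varepsilon$. The stationary density is rarely explicit, and it depends on $g$.

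For unknown $g$ and constant $\sigma_\theta$, Comte and Taupin \cite{CT} gave a consistent estimator. Dedecker, Samson and Taupin \cite{DST} reached the rate $n^{-1/2}$ when a weighted version of the drift is smoother than the noise. Their method comes from regression with errors in variables. For a regression function with $s$ derivatives it gives the rate $(\log n)^{-s/\gamma}$ under supersmooth noise of order $\gamma$, and $n^{-s/(2\beta)}$ under ordinary smooth noise of order $\beta>s$; see Butucea and Taupin \cite[Table~1]{BT}. The latter authors ask whether a $\sqrt n$-consistent estimator might exist for all regression functions and all noises. Model \eqref{model} gives some reason to hope so. The law of its regressor cannot be perturbed freely, and the single unknown function $g$ has to account for the law of the whole trajectory. We know of no published lower bound for $\theta$ that is slower than $n^{-1/2}$ in this model.

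We prove three results, under the assumptions of Section~\ref{sec:setting}. Let the coefficients be $s$-H\"older, $s>1$, and not both constant. Let $g$ be $r$-H\"older, $r>0$, and put
\begin{equation}\label{rate}
\delta_n=\begin{cases}
(\log n)^{-(r+2s-1)/\gamma}&\text{for supersmooth noise of order }\gamma,\\[2pt]
n^{-\frac{r+2s-1}{2(r+s+\beta-1)}}&\text{for ordinary smooth noise of order }\beta>s,\\[2pt]
n^{-1/2}&\text{for ordinary smooth noise of order }\beta<s.
\end{cases}
\end{equation}
First, in every such family the drift and diffusion parameters can be estimated at rate $\delta_n$ (Theorem~\ref{thm:upper}). Second, in one fixed family no estimator improves on $\delta_n$ (Theorem~\ref{thm:lower}). Third, for smooth noise and a generic Schwartz perturbation of a linear autoregression, local changes of the coefficients can be imitated by local changes of $g$, even at Gaussian innovations (Theorem~\ref{thm:generic}). This rules out even pointwise $\sqrt n$-consistency, except on a meagre set (Corollary~\ref{cor:pointwise}).

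The exponent $r+2s-1$ comes from the dynamics. When an integral $\int\phi f$ is estimated by deconvolution, the regularities of $\phi$ and $f$ add up in the bias \cite{BC}, which suggests the exponent $r+s$. We gain $s-1$ further derivatives by weighting the last few hidden states so that the transitions between them are nondegenerate. The smoothing effect of innovations has been used before to estimate stationary densities from direct observations; see \cite{SW}. Our lower bound rests on the fact that the chain cannot be made to smooth any more than this.

\medskip
\noindent\textbf{Applications.} Model \eqref{model} contains nonlinear autoregressions with measurement error and, after a logarithmic transformation, stochastic volatility models. For the latter the noise is log chi-squared and \eqref{rate} becomes $(\log n)^{-(r+2s-1)}$.

\medskip
\noindent\textbf{Organization of this paper.} Section~\ref{sec:setting} fixes the notation and assumptions. Section~\ref{sec:estimator} defines the estimator and states the results. Section~\ref{sec:application} treats stochastic volatility and concludes. Complete proofs are in the Appendix.

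\section{General setting and assumptions}\label{sec:setting}

\subsection{Notations}

We write $v^*(t)=\int e^{\ii tx}v(x)\,dx$, and $\star$ for convolution. For $a>0$ and $m=\lceil a\rceil-1$, the H\"older norm $\|v\|_{(a)}$ is the sum of $\sum_{j\le m}\|v^{(j)}\|_\infty$ and the $(a-m)$-H\"older constant of $v^{(m)}$. The same norm on an interval $I$ is $\|v\|_{(a),I}$. The total variation distance is $\TV$. Positive constants $c,C$ may change from line to line. We set $\lambda=r+2s-1$ and
\begin{gather*}
\cc_\theta=(b_\theta,\sigma_\theta),\qquad \psi_\theta(x,y)=\frac{y-b_\theta(x)}{\sigma_\theta(x)},\qquad l_{1,\theta}=b_\theta,\qquad l_{2,\theta}=b_\theta^2+\sigma_\theta^2,\\
\varphi_1(y)=y,\qquad \varphi_2(y)=y^2-\E[\varepsilon_1^2].
\end{gather*}

\subsection{Assumptions}

Throughout, $(X_i)_{i\in\mathbb Z}$ is strictly stationary and $\eta_{i+1}$ is independent of $(X_j)_{j\le i}$. The errors are i.i.d., centered and independent of the chain, with bounded density and a finite sixth moment. Fix $r>0$, $s>1$, $L\ge1$ and a compact interval $I$ of positive length.

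\begin{itemize}
\item[\textbf{A0}] The parameter set $\Theta$ is a compact subset of a Euclidean space. For all $\theta,\theta'\in\Theta$ we have $\inf_I\sigma_\theta\ge1/L$, $\|\cc_\theta\|_{(s),I}\le L$ and
\[
L^{-1}|\theta-\theta'|\le\sup_I|\cc_\theta-\cc_{\theta'}|,\qquad \|\cc_\theta-\cc_{\theta'}\|_{(s-1/2),I}\le L|\theta-\theta'|.
\]
\item[\textbf{A1}] There is no $\theta\in\Theta$ for which $b_\theta$ and $\sigma_\theta$ are both constant on $I$.
\item[\textbf{A2}] $\|g\|_{(r)}\le L$, and $g(\psi_{\theta_0}(x,y))\ge1/L$ for $x,y\in I$, where $\theta_0$ is the true parameter.
\item[\textbf{A3}] $\PP(X_0\in I)\ge1/L$, $\E[X_0^6]\le L$, and the strong mixing coefficients of $(X_i)$ satisfy $\sum_j\alpha(j)^{1/3}\le L$.
\end{itemize}

Given a family satisfying \textbf{A0}--\textbf{A1}, let $\mathcal P$ be the set of laws of \eqref{model} with $\theta_0\in\Theta$ that satisfy \textbf{A2}--\textbf{A3}. Assumption \textbf{A0} says that $\theta$ is identified by the coefficients on $I$. No smoothness is required outside $I$, where the diffusion function may also vanish.

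For the rates we assume one of the following conditions. In each, the first inequality holds for all $t$ and the second for $|t|\ge1$ and $0\le j\le18$.
\begin{itemize}
\item[\textbf{OS}] (Ordinary smooth, $\beta\ne s$.) $|f_\varepsilon^*(t)|\ge c(1+|t|)^{-\beta}$ and $|(f_\varepsilon^*)^{(j)}(t)|\le C|t|^{-\beta}$.
\item[\textbf{SS}] (Supersmooth.) $|f_\varepsilon^*(t)|\ge ce^{-C|t|^\gamma}$ and $|(f_\varepsilon^*)^{(j)}(t)|\le Ce^{-c|t|^\gamma}$.
\end{itemize}
The results on generic models use the following condition instead.
\begin{itemize}
\item[\textbf{A4}] The density $f_\varepsilon$ is positive and infinitely differentiable. There is $t_0>0$ such that, for every $j\ge0$,
$\sup_{|t|\le t_0}\int f_\varepsilon^{(j)}(y)^2/f_\varepsilon(y+t)\,dy<\infty$.
\end{itemize}
Laplace noise is ordinary smooth with $\beta=2$. Gaussian noise satisfies \textbf{A4}, and \textbf{SS} with $\gamma=2$.

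\section{Deconvolution estimator with lagged weights}\label{sec:estimator}

\subsection{The contrast function}

Fix an integer $k$ with $(k-1)r>s-1$. A \emph{system of weights} consists of smooth functions $v_1,\dots,v_k,w,\chi$ with values in $[0,1]$, supported in the interior of $I$, such that $\chi=1$ near $\supp w$. It defines a weighted density $\nu$ of the hidden state by
\begin{equation}\label{nu}
\int\phi\,\nu=\E\Big[\phi(X_0)\prod_{j=1}^kv_j(X_{-j})\Big].
\end{equation}
The next lemma is proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Assume \textbf{A0}--\textbf{A1}. There are closed sets $\Theta_1,\dots,\Theta_Q$ with union $\Theta$, a system of weights for each of them, an integer $d$ and constants $c,C,\varrho>0$ such that the following holds for every $q\le Q$ and every law in $\mathcal P$.
\begin{enumerate}
\item[(a)] For all $\theta\in\Theta$,
\[
\max_{m=1,2}\ \max_{0\le j\le d}\Big|\int x^jw\,(l_{m,\theta}-l_{m,\theta_0})\,\nu\,dx\Big|\ge c|\theta-\theta_0|.
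\]
\item[(b)] If $\operatorname{dist}(\theta_0,\Theta_q)\le\varrho$, then $\int_{|t|\ge T}|(\chi\nu)^*(t)|^2dt\le CT^{-2(r+s-1)}$ for all $T\ge1$.
\end{enumerate}
\end{lemma}

Let $\kappa$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $N=\delta_n^{-1/\lambda}$ under \textbf{OS}. Under \textbf{SS} put $N=c_0(\log n)^{1/\gamma}$, where $c_0$ is small and depends only on $k$ and $f_\varepsilon$. Define
\[
D\phi(y)=\frac1{2\pi}\int e^{-\ii ty}\,\frac{\phi^*(t)\kappa(t/N)}{f_\varepsilon^*(-t)}\,dt .
\]

\begin{definition}[Contrast function]
Take the weights attached to $\Theta_q$, and put $w_j(x)=x^jw(x)$ and $W_i=\prod_{j=1}^kDv_j(Y_{i-j})$. Let $\mathbf P_n$ denote the average over $k<i<n$. The contrast is the maximum norm $|\Psi_n^q(\theta)|$ of the vector with entries
\[
\Psi_n^q(\theta)_{m,j}=\mathbf P_n\Big[W_i\big\{\varphi_m(Y_{i+1})\,Dw_j(Y_i)-D(w_jl_{m,\theta})(Y_i)\big\}\Big],\qquad m=1,2,\quad 0\le j\le d.
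\]
\end{definition}

\begin{definition}[Minimum contrast estimator]
The pair $(\widehat q,\widehat\theta_n)$ is a measurable minimizer of $|\Psi_n^q(\theta)|$ over $q\le Q$ and $\theta\in\Theta_q$.
\end{definition}

The contrast is continuous in $\theta$, so the minimum exists. It involves neither $g$ nor the stationary density.

\subsection{Asymptotic properties: the minimax rate}

\begin{theorem}\label{thm:upper}
Assume \textbf{OS} or \textbf{SS}. For every family satisfying \textbf{A0}--\textbf{A1},
\[
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\PP\in\mathcal P}\ \PP\big(|\widehat\theta_n-\theta_0|>M\delta_n\big)=0 .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The bias of $\Psi_n^q(\theta_0)$ pairs the high frequencies of $w_jl_{m,\theta_0}$, which has $s$ derivatives, with those of $\nu$, which has $r+s-1$. It is therefore of order $N^{-\lambda}$, and $N$ is chosen so that the standard deviation is no larger. The full proof is in Appendix~\ref{app:upper}.
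\end{proof}

For the lower bound, let $R(u)=\sin u+\sin2u$. For $j\ge2$, let $\chi_j:\R\to[0,1]$ be smooth, equal to $1$ when $|\theta-1/j|\le j^{-2}/8$, equal to $0$ when $|\theta-1/j|\ge j^{-2}/4$, and such that $|\chi_j'|\le Cj^2$. These functions have disjoint supports. Consider
\begin{equation}\label{family}
b_\theta(x)=\theta+\frac x2+\sum_{j\ge j_0}\chi_j(\theta)\,2^{-js}R(2^jx),\qquad \sigma_\theta=1,\qquad\theta\in[0,1].
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \textbf{OS} or \textbf{SS}. If $j_0$ and $L$ are large enough, the family \eqref{family} satisfies \textbf{A0}--\textbf{A1}, and there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\PP\in\mathcal P}\ \PP\big(|T_n-\theta_0|\ge c\,\delta_n\big)\ge\frac14 ,
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.
\end{theorem}

\begin{proof}[Sketch of proof]
As in density deconvolution \cite{Fan}, we give $g$ an oscillation of amplitude $N^{-r}$ at a frequency $2N$ that the noise hides. A linear drift would erase it from the stationary law. The term $N^{-s}\sin Nx$ of the drift lets a fraction $N^{1-s}$ of it survive. The term $N^{-s}\sin2Nx$ then turns the surviving oscillation into a shift of size $N^{-\lambda}$, which a change of $\theta$ cancels. Appendix~\ref{app:lower} gives the full proof, in which the laws of the whole trajectories are compared through a filter with one complex parameter.
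\end{proof}

\begin{remark}\label{rem:known}
In the family \eqref{family} the slow rate is due entirely to the unknown innovation density. Indeed $\partial_xb_\theta>0$ and $\partial_\theta b_\theta\ge1/2$. Running two chains with the same innovations shows that, for fixed $g$, the map $\theta\mapsto\E[X_0]$ increases with slope at least $1/2$. If the stationary density is known up to $\theta$, as in \cite{EP}, inverting this map at the sample mean gives a $\sqrt n$-consistent estimator.
\end{remark}

\subsection{Asymptotic properties: generic smooth models}

Theorem~\ref{thm:lower} concerns one family, in which $\theta$ acts essentially as an intercept. We now consider general parameters of infinitely smooth models.

Fix $\rho\in(-1,1)$ and let $\mathcal S$ be the Schwartz space. Let $\mathcal C$ be the set of pairs $\cc=(b,\sigma)$ such that $b(x)-\rho x$ and $\log\sigma(x)$ belong to $\mathcal S$, with the topology of $\mathcal S^2$. Let $\mathcal D\subset\mathcal S$ be the set of strictly positive densities with mean $0$ and variance $1$. Both spaces are completely metrizable, since $\mathcal D$ is a $G_\delta$ subset of $\mathcal S$. Write $\PP^n_{\cc,g}$ for the stationary law of $(Y_1,\dots,Y_n)$, and
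\[
\mathcal H_g=\Big\{H\in C_c^\infty(\R):\ \int u^jH(u)g(u)\,du=0\text{ for }j=0,1,2\Big\}.
\]
For $g\in\mathcal D$, $H\in\mathcal H_g$ and small $t$, the density $g(1+tH)$ belongs to $\mathcal D$. A \emph{direction} is a pair of continuous functions $(\dot b,\dot\sigma)$ such that $\dot b(x)/(1+|x|)$ and $\dot\sigma(x)$ are bounded. It defines the family
\begin{equation}\label{line}
\cc_\theta=(b+\theta\dot b,\ \sigma e^{\theta\dot\sigma}).
\end{equation}
Intercepts, slopes and scale parameters are all of this form.

\begin{theorem}\label{thm:generic}
Assume \textbf{A4}. Let $g\in\mathcal D$ be the standard normal density, or any finite mixture of normal densities with a common variance. There is a dense $G_\delta$ set $\mathcal R_g\subset\mathcal C$ such that, for every $\cc\in\mathcal R_g$ and every direction,
\[
\inf_{H\in\mathcal H_g}\ \limsup_{n\to\infty}\ \TV\Big(\PP^n_{\cc_{1/\sqrt n},\,g}\,,\ \PP^n_{\cc,\,g(1+H/\sqrt n)}\Big)=0 .
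\]
\end{theorem}

\begin{proof}[Sketch of proof]
Give the coefficients two weak singularities, at points $x_0$ and $y_0$. Seen as a function of the innovation, they combine into a singularity at the value that carries $x_0$ to $y_0$. A statistic orthogonal to all scores of $g$ cannot display this singularity. We deduce that it is insensitive to the coefficients at $y_0$, after a visit to $x_0$. A category argument extends this to all pairs $(x_0,y_0)$ in a generic smooth model. The full proof is in Appendix~\ref{app:generic}.
\end{proof}

Since the direction can be multiplied by any constant, no confidence interval of length at most $M/\sqrt n$ can keep a fixed asymptotic level above $1/2$ along all these alternatives. In other words, the efficient information is zero. The link between vanishing information and slow rates goes back to \cite{Cha,vdV}. It is exploited in \cite{Esc} through the smoothness of adjoint scores, an idea we also use, and in \cite{NP} for an elliptic inverse problem. Here the failure persists when no uniformity is asked of the estimator.

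\begin{corollary}\label{cor:pointwise}
Assume \textbf{A4} and fix $\dot b,\dot\sigma\in\mathcal S$. For every $\cc$ in a dense $G_\delta$ subset of $\mathcal C$, the family \eqref{line} has the following property. For every sequence of estimators $T_n$, the set of $(\theta,g)\in\R\times\mathcal D$ at which $\sqrt n(T_n-\theta)$ is bounded in probability is meagre.
\end{corollary}

The proof is in Appendix~\ref{app:pointwise}.

\section{Application: stochastic volatility}\label{sec:application}

\subsection{Log chi-squared noise}

Suppose that returns $\exp(X_i/2)\xi_i$ are observed, where the $\xi_i$ are standard normal, i.i.d.\ and independent of the chain. Their signs carry no information. Their log-squares, shifted by a constant, follow \eqref{model} with $\varepsilon_i=\log\xi_i^2-\E[\log\xi_i^2]$.

\begin{corollary}
For this noise, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\delta_n=(\log n)^{-(r+2s-1)}$. Theorem~\ref{thm:generic} and Corollary~\ref{cor:pointwise} also apply.
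\end{corollary}

\begin{proof}
Conditions \textbf{SS} and \textbf{A4} are invariant under translation, so we may consider the density $f(y)=(2\pi)^{-1/2}\exp(y/2-e^y/2)$ of $\log\xi_1^2$. Its transform $f^*(t)=\pi^{-1/2}2^{\ii t}\Gamma(\frac12+\ii t)$ has modulus $(\cosh\pi t)^{-1/2}$ and is holomorphic for $|\operatorname{Im}t|<1/2$. Stirling's formula and Cauchy's estimates give \textbf{SS} with $\gamma=1$. Moreover $f^{(j)}/f$ is a polynomial in $e^y$, and
\[
f(y)^2/f(y+t)=(2\pi e^t)^{-1/2}\exp\big(y/2-(1-e^t/2)e^y\big).
\]
Hence \textbf{A4} holds for any $t_0<\log2$.
\end{proof}

Special families can be estimated at the parametric rate whatever the smoothness of the noise, and the linear autoregression is one of them \cite{DST}. Theorem~\ref{thm:generic} shows that this property can be destroyed by an arbitrarily small smooth change of the coefficients, even when that change is known to the statistician.

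\subsection{Summary and conclusions}

Under \textbf{A0}--\textbf{A3}, the rate \eqref{rate} is the best that can be guaranteed from smoothness alone when the innovation density is unknown. By Remark~\ref{rem:known}, knowledge of the stationary density can make the difference between a logarithmic rate and the parametric one. Our rates are sharp in the worst case over families, and we do not determine the rate of each individual family. We have also left out the boundary case $s=\beta$ and the range $s\le1$.

\section{Appendix}

Notation introduced within a proof is local to it.

\subsection{The weights: proof of Lemma~\ref{lem:weights}}\label{app:weights}

Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley blocks, and put $|v|_a=\sup_j2^{ja}\|\Delta_jv\|_\infty$. We use the following standard facts \cite[Chapters 1--2]{Tri}. For $0<a'<a$,
\[
c\|v\|_{(a')}\le|v|_a\le C\|v\|_{(a)},\qquad \|(\Delta_jv)^{(m)}\|_\infty\le C_m2^{jm}\|\Delta_jv\|_\infty .
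\]
For $v$ supported in $I$, the description of $|v|_a$ by finite differences gives
\begin{equation}\label{tail}
\int_{|t|\ge T}|v^*(t)|^2dt\le CT^{-2a}|v|_a^2,\qquad T\ge1 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $J\subset I$ be an open interval and $J'\subset I$ an open set, with $|\partial_x\psi_\theta|\ge c$ on $J\times J'$. Fix a compact set $K\subset J$ and $\chi\in C_c^\infty(J')$. For $\phi$ supported in $K$, put
\[
\mathcal A\phi(y)=\chi(y)\int\phi(x)\sigma_\theta(x)^{-1}g(\psi_\theta(x,y))\,dx .
\]
Under \textbf{A0} and $\|g\|_{(r)}\le L$, we have $|\mathcal A\phi|_{a+r}\le C\|\phi\|_{(a)}$ for $0<a\le s-1$, with $C$ independent of $\theta$ and $g$.
\end{lemma}

\begin{proof}
Let $\mathcal A_j$ be the same operator with $g_j=\Delta_jg$ in place of $g$. Differentiate $m$ times in $y$, and then substitute $u=\psi_\theta(x,y)$:
\[
\partial_y^m\int\phi\,\sigma_\theta^{-1}g_j(\psi_\theta)\,dx=\int\frac{\phi\,\sigma_\theta^{-1-m}}{|\partial_x\psi_\theta|}\big(x(u,y),y\big)\,g_j^{(m)}(u)\,du .
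\]
The inverse map $x(u,y)$ is $s$-H\"older, and $\partial_x\psi_\theta$ is $(s-1)$-H\"older. So the fraction, extended by zero, has $a$-H\"older norm at most $C_m\|\phi\|_{(a)}$ as a function of $y$ near $\supp\chi$. It vanishes for $u$ outside a fixed bounded set. Hence $\|\mathcal A_j\phi\|_{(m+a)}\le C_m2^{j(m-r)}\|\phi\|_{(a)}$, and
\[
\|\Delta_i\mathcal A_j\phi\|_\infty\le C_m2^{-i(m+a)}2^{j(m-r)}\|\phi\|_{(a)} .
\]
Sum over $j$, using $m=0$ for $j\ge i$ and a fixed integer $m>r$ for $j<i$.
\end{proof}

\noindent\emph{Choice of the weights.} Consider the functions $F=(l_{m,\theta}-l_{m,\theta'})_{m=1,2}/|\theta-\theta'|$, for $\theta\ne\theta'$. By \textbf{A0} they are uniformly bounded and equicontinuous on $I$. They satisfy $\sup_I|F|\ge c$, because $(b,\sigma)\mapsto(b,b^2+\sigma^2)$ is bi-Lipschitz on $[-L,L]\times[1/L,L]$. So there is $\varrho_0>0$ such that each $|F|$ is at least $c/2$ on some subinterval of length $\varrho_0$.

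Fix $\theta_*\in\Theta$. By \textbf{A1} there is an open interval $J_*\subset I$ on which $\cc_{\theta_*}'\ne0$. For $x\in J_*$, the function
\[
y\mapsto\partial_x\psi_{\theta_*}(x,y)=-\big(b_{\theta_*}'(x)+\sigma_{\theta_*}'(x)\psi_{\theta_*}(x,y)\big)/\sigma_{\theta_*}(x)
\]
has at most one zero. We can thus choose $x_k,\dots,x_1\in J_*$ successively so that $\partial_x\psi_{\theta_*}(x_{j+1},x_j)\ne0$. Choose $w$ and $\chi$ so that $\supp\chi$ avoids the possible zero of $\partial_x\psi_{\theta_*}(x_1,\cdot)$, and $w=1$ on $I$ outside a set of measure less than $\varrho_0$. Let $v_j$ be a nonzero bump with small support around $x_j$.

By \textbf{A0} and interpolation, $\partial_x\psi_\theta(x,y)$ is continuous in $(\theta,x,y)$. Hence, for all $\theta$ in a ball around $\theta_*$, Lemma~\ref{lem:smooth} applies with $K=\supp v_{j+1}$ and cutoff $v_j$, and with $K=\supp v_1$ and cutoff $\chi$. Finitely many of the concentric closed balls of half the radius cover $\Theta$. Their traces on $\Theta$ are the sets $\Theta_q$, and we take $\varrho$ smaller than all their radii.

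\medskip
\noindent\emph{Proof of (a).} The function $\nu$ is a mixture, of mass at most one, of the transition densities from points of $I$. So $\|\nu\|_{(r)}\le C$. The transition density is at least $L^{-2}$ on $I\times I$, and $\PP(X_{-k-1}\in I)\ge1/L$, so $\nu\ge c$ on $I$. By the Arzel\`a--Ascoli theorem, the functions $w\nu F$ lie in a compact subset of $C(I)^2\setminus\{0\}$. Each element of this set has a nonzero moment, by the Weierstrass theorem. Compactness gives $d$ and $c$.

\medskip
\noindent\emph{Proof of (b).} For $j<k$, let $\nu_j$ be the density of $X_{-j}$ weighted by $\prod_{i=j}^kv_i(X_{-i})$. The mixture argument gives $\|\nu_{k-1}\|_{(r)}\le C$. Each $\nu_j$ is the image of $\nu_{j+1}$ under the operator of Lemma~\ref{lem:smooth} with cutoff $v_j$. By induction, $\|\nu_{k-j}\|_{(a)}\le C_a$ whenever $0<a<jr$ and $a\le s-1$. Since $(k-1)r>s-1$, we get $\|\nu_1\|_{(s-1)}\le C$. One more application gives $|\chi\nu|_{r+s-1}\le C$, and \eqref{tail} concludes. \qed

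\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All bounds are uniform over $\mathcal P$. Let $\phi_N$ be the function with transform $\phi^*(t)\kappa(t/N)$. Then $\E[D\phi(Y_i)\mid X]=\phi_N(X_i)$ and $\|\phi_N-\phi\|_\infty\le CN^{-a}\|\phi\|_{(a)}$. In particular, for the smooth functions $v_j$ and $w_j$ this error is $O(N^{-\lambda})$.

Under \textbf{OS}, the functions $Dv_j$ and $Dw_j$ are bounded uniformly in $N$. Under \textbf{SS}, we choose $c_0$ so that
\begin{equation}\label{c0}
\int_{|t|\le2N}|f_\varepsilon^*(t)|^{-1}dt=O\big(n^{1/(4k+4)}\big).
\end{equation}
We use Davydov's inequality \cite{Dou}: $|\mathrm{Cov}(U,U')|\le C\alpha^{1/3}\|U\|_{L^3}\|U'\|_{L^3}$, where $\alpha$ is the mixing coefficient between $U$ and $U'$. Functions of disjoint blocks of $(Y_i)$ have the same covariance as their conditional expectations given $X$. Fix $q$ and write $G_n(\phi)=\mathbf P_n[W_iD\phi(Y_i)]$.

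\medskip
\noindent\emph{Step 1: increments.} We claim that
\begin{equation}\label{unif}
\sup\Big\{\Big|G_n(\phi)-\int\phi\nu\Big|:\ \supp\phi\subset I,\ \|\phi\|_{(s-1/2)}\le1\Big\}=o_\PP(1).
\end{equation}
The bias $\E G_n(\phi)-\int\phi\nu$ is $O(N^{1/2-s})$. Let $Z_n(t)$ be $\mathbf P_n[W_ie^{-\ii tY_i}]$ minus its expectation. Then $\E|Z_n(t)|^2\le C\|W_1\|_\infty^2/n$, and
\[
|G_n(\phi)-\E G_n(\phi)|\le C\int_{|t|\le2N}\frac{|\phi^*(t)|}{|f_\varepsilon^*(t)|}\,|Z_n(t)|\,dt .
\]
Under \textbf{SS}, \eqref{c0} shows that the supremum of the right side has expectation $O(n^{-1/4})$. Under \textbf{OS}, apply the Cauchy--Schwarz inequality and \eqref{tail} on dyadic intervals. The expectation of the supremum is at most
\[
Cn^{-1/2}\sum_{1\le2^j\le4N}2^{j(\beta-s+1)}\le Cn^{-1/2}N^{1+(\beta-s)_+}=CN^{1-\lambda}.
\]
This tends to zero because $\lambda>1$, which proves \eqref{unif}. Apply \eqref{unif} to $w_j(l_{m,\theta}-l_{m,\theta_0})/|\theta-\theta_0|$ and use Lemma~\ref{lem:weights}(a). With probability tending to one,
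\begin{equation}\label{ident}
|\Psi_n^q(\theta)-\Psi_n^q(\theta_0)|\ge c|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta\text{ and }q\le Q .
\end{equation}

\noindent\emph{Step 2: the contrast at $\theta_0$.} Put $\phi=w_jl_{m,\theta_0}$, so that $\|\phi\|_{(s)}\le C$. Under \textbf{SS}, the variance of $\Psi_n^q(\theta_0)_{m,j}$ is $O(n^{-1/2})$, by \eqref{c0} and \textbf{A3}. Under \textbf{OS}, the term containing $\varphi_m$ has variance $O(1/n)$. For the other term, $Y_i$ has a bounded density, so \eqref{tail} gives
\[
\E[(W_iD\phi(Y_i))^2]\le C\int|D\phi|^2\le CN^{2(\beta-s)_+}.
\]
At lags larger than $k$ the covariances are summable, uniformly in $N$, because the conditional expectations given $X$ are bounded. In all cases the variance is $O(\delta_n^2)$.

Since $\E[\varphi_m(Y_1)\mid X]=X_1^m$ and $\E[X_1^m\mid X_0,X_{-1},\dots]=l_{m,\theta_0}(X_0)$,
\[
\E[\Psi_n^q(\theta_0)_{m,j}]=\int(\phi-\phi_N)\chi\nu+\int(\phi-\phi_N)(1-\chi)\nu+O(N^{-\lambda}).
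\]
This always tends to zero. The second integral is $O(N^{-\lambda})$, because $\supp(1-\chi)$ is at positive distance from $\supp w$ and $\kappa$ is the transform of a Schwartz function. If $\operatorname{dist}(\theta_0,\Theta_q)\le\varrho$, then Parseval's identity, \eqref{tail} and Lemma~\ref{lem:weights}(b) bound the first integral by $CN^{-s}N^{-(r+s-1)}=O(\delta_n)$. Thus $\Psi_n^q(\theta_0)=o_\PP(1)$ for all $q$, and $\Psi_n^q(\theta_0)=O_\PP(\delta_n)$ when $\operatorname{dist}(\theta_0,\Theta_q)\le\varrho$.

\medskip
\noindent\emph{Step 3: conclusion.} Let $\theta_0\in\Theta_{q_0}$. On the event \eqref{ident}, the definition of the estimator gives
\[
c|\widehat\theta_n-\theta_0|\le|\Psi_n^{q_0}(\theta_0)|+|\Psi_n^{\widehat q}(\theta_0)| .
\]
The right side is $o_\PP(1)$, so $\operatorname{dist}(\theta_0,\Theta_{\widehat q})\le\varrho$ with probability tending to one. The right side is therefore $O_\PP(\delta_n)$. \qed

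\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an even probability density $h$ of variance $1/2$ such that $h(x)\asymp(1+|x|)^{-8}$ and $h^*$ is supported in some interval $[-B,B]$. To obtain one, convolve $(1+|x|)^{-8}$ with a nonzero, nonnegative, even Schwartz function whose transform has compact support, then normalize and rescale. We have $h\star h\asymp h$ and
\begin{equation}\label{peetre}
h(x+z)\le Ch(x)(1+|z|)^8 .
\end{equation}
For a smooth function $m$, let $h[m]$ be the function with transform $mh^*$, and let $\|m\|$ be the $C^{10}$ norm of $m$ on $[-2B,2B]$. Cutting $m$ off smoothly, we can write $h[m]=h\star K$ with $|K^{(j)}(z)|\le C_j\|m\|(1+|z|)^{-10}$. By \eqref{peetre},
\begin{equation}\label{mult}
|h[m]^{(j)}|\le C_j\|m\|\,h,\qquad j\ge0 .
\end{equation}
Put $\Lambda_N=\max_{j\le18}\sup_{|t|\ge N/2}|(f_\varepsilon^*)^{(j)}(t)|$. In this subsection $N$ is a free parameter.

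\begin{proposition}\label{prop:two}
Let $\bar\theta\in[0,1]$. Let $N$ be large enough, let $a>0$ and $N\mu>0$ be small enough, and suppose that $\Lambda_N\le N\mu$. Put
\[
\omega=aN\mu,\qquad\theta_\pm=\bar\theta\mp\mu\omega/2,\qquad b_\pm(x)=\theta_\pm+x/2+\mu R(Nx).
\]
There are centered densities of unit variance, of the form
\begin{equation}\label{gform}
g_\pm(u)=G_0^\pm(u)+2\re\big(G_1^\pm(u)e^{2\ii Nu}\big)\ge ch(u),\quad |(G_0^\pm)^{(j)}|\le C_jh,\quad|(G_1^\pm)^{(j)}|\le C_jah,
\end{equation}
such that, for all $n$,
\[
\TV\big(\PP^n_{(b_+,1),g_+},\PP^n_{(b_-,1),g_-}\big)\le C\big(a+\sqrt n\,\omega\Lambda_N\big).
\]
All thresholds and constants depend only on $h$ and $f_\varepsilon$.
\end{proposition}

\begin{proof}
We drop the sign $\pm$ when it is fixed, and write $\Av$ for the average over $u\in[0,2\pi]$.

\medskip
\noindent\emph{Step 1: the innovation densities.} Put $z_*=\pm\omega/(2\ii)$ and
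\[
p(u)=1\pm\omega\sin2u=1+2\re(z_*e^{2\ii u}),\qquad d(u)=\mu\big(R(u)\mp\omega/2\big).
\]
Then $b(x)=\bar\theta+x/2+d(Nx)$ and $\Av(pd)=0$. The number $\varsigma^2=\Av(pd^2)=\mu^2(1-\omega^2/4)$ is the same for both signs. Define
\[
\bar m(t)=e^{-\varsigma^2t^2/2},\qquad m_0(t)=\Av\big(pe^{\ii td}\big),\qquad m_1(t)=e^{-2\ii N\bar\theta}\Av\big(pe^{-\ii u+\ii(t-2N)d}\big).
\]
We have $\|m_0-1\|+\|\bar m-1\|\le C\mu$ and $\|m_0^+-m_0^-\|\le C\omega$. Also $\Av(pe^{-\ii u})=0$ and $\Av(pe^{-\ii u}d)=\mu(1/(2\ii)\pm\omega/4)$. Expanding the exponential therefore gives $|m_1|\asymp N\mu$ on $[-2B,2B]$. The derivatives of $m_1$ are $O(\mu)$, so $\|1/m_1\|\le C/(N\mu)$. Set
\[
\bar h=h[\bar m],\qquad h_0=h[\bar m/m_0],\qquad h_1=z_*h[\bar m/m_1].
\]
By \eqref{mult},
\begin{equation}\label{hbounds}
|(h_0-h)^{(j)}|\le C_j\mu h,\qquad|(h_0^+-h_0^-)^{(j)}|\le C_j\omega h,\qquad|h_1^{(j)}|\le C_jah .
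\end{equation}
The function $h_0$ is real, and $\bar m/m_0=1+O(|t|^3)$ at zero. So $h_0$ is a centered probability density of variance $1/2$.

Let the pair $(\eta',\eta)$ have density
\[
(v,u)\mapsto h(u-v)\big\{h_0(v)+2\re\big(h_1(v)e^{2\ii Nu}\big)\big\}.
\]
This function is positive by \eqref{hbounds}. Since $2N>B$, its integral in $u$ is $h_0(v)$. The density $g$ of $\eta$ satisfies \eqref{gform} with $G_0=h\star h_0$ and $G_1=h\star h_1$. The transform of its oscillating part vanishes near zero, so $g$ is centered with variance one.

\medskip
\noindent\emph{Step 2: a filter for enlarged observations.} Take i.i.d.\ copies $(\eta_i',\eta_i)$, and reveal the variables $V_i=b(X_{i-1})+\eta_i'$ along with the $Y_i$. This can only increase the total variation distance. Given $V_i$ and all variables up to time $i-1$, the density of $X_i$ is
\[
h(x-V_i)\big\{1+2\re(\zeta_ie^{2\ii Nx})\big\},\qquad\zeta_i=\frac{h_1}{h_0}\big(V_i-b(X_{i-1})\big)\,e^{-2\ii Nb(X_{i-1})}.
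\]
Given $\mathcal F_i=\sigma(V_1,Y_1,\dots,V_{i-1},Y_{i-1},V_i)$, it has the same form with $z_i=\E[\zeta_i\mid\mathcal F_i]$ in place of $\zeta_i$. Note that $|z_i|\le Ca$.

At $(V_i,Y_i,V_{i+1})=(v,y,v')$, define
\[
\I[F]=\int h(x-v)f_\varepsilon(y-x)\,F(v'-\bar\theta-x/2,\,Nx)\,dx
\]
for functions $F(w,u)$ that are $2\pi$-periodic in $u$. Let $\bar q$ be its value for $F(w,u)=h(w)$. Put $e_i=z_i-z_*$, $E_i(u)=2\re(e_ie^{2\ii u})$ and
\[
A_0(w,u)=h_0(w-d(u)),\qquad A_1(w,u)=h_1(w-d(u))\,e^{-2\ii N\bar\theta-\ii u-2\ii Nd(u)} .
\]
Let $q_i$ be the density of $(Y_i,V_{i+1})$ given $\mathcal F_i$. Bayes' formula gives
\begin{equation}\label{filter}
q_i=\I[(p+E_i)A_0]\asymp\bar q,\qquad z_{i+1}q_i=\I[(p+E_i)A_1].
\end{equation}
The functions $h_0$ and $h_1$ were chosen so that, for both signs,
\begin{equation}\label{match}
\Av(pA_0)=\bar h,\qquad\Av(pA_1)=z_*\bar h .
\end{equation}
Both identities follow on taking Fourier transforms in $w$.

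\medskip
\noindent\emph{Step 3: the noise removes oscillations.} Suppose that $\Av F=0$, that each $F(\cdot,u)^*$ is supported in $[-B,B]$, and that $|F|+|\partial_uF|\le Mh(w)$. We claim that
\begin{equation}\label{average}
|\I[F]|\le CM\Lambda_N\,\bar q .
\end{equation}
Expand $F=\sum_{l\ne0}F_l(w)e^{\ii lu}$. Parseval's identity for $\partial_uF$ and the Cauchy--Schwarz inequality give $\sum_l|F_l|\le CMh$. The transform of
\[
x\mapsto h(x-v)F_l(v'-\bar\theta-x/2)e^{\ii lNx}
\]
is supported within distance $3B/2$ of $-lN$. When convolving this function with $f_\varepsilon$, we may therefore multiply $f_\varepsilon^*$ by a translate of a fixed smooth cutoff, supported within distance $2B$ of $-lN$. For $N\ge4B$, this replaces $f_\varepsilon(z)$ by a kernel bounded by $C\Lambda_N(1+|z|)^{-18}$. Summing over $l$ and using \eqref{peetre} twice,
\[
|\I[F]|\le CM\Lambda_N\,h(y-v)\,h(v'-\bar\theta-y/2).
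\]
On the other hand, $\bar q\ge c\,h(y-v)h(v'-\bar\theta-y/2)$. This follows from \eqref{peetre} on restricting the integral to $|y-x|\le C$. The claim is proved.

\medskip
\noindent\emph{Step 4: comparison of the two laws.} By \eqref{filter},
\[
e_{i+1}q_i=\I[p(A_1-z_*A_0)]+\I[E_i(A_1-z_*A_0)].
\]
The function $A_1-z_*A_0$ and its derivative in $u$ are bounded by $Cah$. By \eqref{match} and \eqref{average}, $|e_{i+1}|\le Ca\Lambda_N+Ca|e_i|$. Since $|e_1|\le Ca$ and $a$ is small,
\[
|e_i|\le Ca(\Lambda_N+2^{-i})
\]
for all values of the enlarged observations. Next, write $A_0=h_0(w)+(A_0-h_0(w))$ and apply \eqref{average} to $E_i(u)h_0(w)$. As $\Lambda_N+\mu\le2N\mu$,
\[
|\I[E_iA_0]|\le C|e_i|(\Lambda_N+\mu)\bar q\le C\omega(\Lambda_N+2^{-i})\bar q .
\]
By \eqref{hbounds} and \eqref{match}, the bound \eqref{average} also applies to $p_+A_0^+-p_-A_0^-$ with $M=C\omega$. Hence
\[
|q_i^+-q_i^-|\le C\omega(\Lambda_N+2^{-i})\,q_i^- .
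\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence. By the chain rule, the divergence between the two laws given $V_1$ is thus at most $C\omega^2(n\Lambda_N^2+1)$, uniformly in $V_1$.

It remains to compare the two laws of $V_1=b(X_0)+\eta_1'$. Since $\int|u|\,|g_+-g_-|\,du\le Ca$, the innovations can be coupled so that $\E|\eta_i^+-\eta_i^-|\le Ca$. We have $|b_\pm'|\le3/4$ and $|b_+-b_-|\le a$. The stationary solutions driven by these innovations therefore satisfy $\E|b_+(X_0^+)-b_-(X_0^-)|\le Ca$. As $\int|h_0'|\le C$ and $\int|h_0^+-h_0^-|\le Ca$, the laws of $V_1$ are within $Ca$ in total variation. Pinsker's inequality and $\omega\le a$ complete the proof.
\end{proof}

\noindent\emph{Verification of the assumptions.} In \eqref{family}, at most one term of the sum is nonzero for each $\theta$. Its $s$-H\"older norm is bounded. Its derivative in $\theta$ has $(s-1/2)$-H\"older norm at most $Cj^22^{-j/2}$. For large $j_0$ we thus have $\partial_\theta b_\theta\ge1/2$ and $1/4\le\partial_xb_\theta\le3/4$, and \textbf{A0}--\textbf{A1} hold.

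Suppose that \textbf{SS} holds, or \textbf{OS} with $\beta>s$. Apply Proposition~\ref{prop:two} with
\[
N=2^j,\qquad\mu=N^{-s},\qquad a=N^{-r},\qquad\bar\theta=1/j .
\]
For large $j$ its conditions hold and $\chi_j(\theta_\pm)=1$. So $b_\pm=b_{\theta_\pm}$ and $|\theta_+-\theta_-|=N^{-\lambda}$.

Assumption \textbf{A2} follows from \eqref{gform}, with $L$ independent of $j$. Since $g_\pm\asymp h$ and the drift is a contraction, $\E[X_0^6]\le C$, and hence $\PP(X_0\in I)\ge c$. Also by \eqref{gform}, $\int|g_\pm(u+z)-g_\pm(u)|\,du\le C|z|^{r\wedge1}$. Run two chains, started from $x$ and $x'$, with the same innovations for $i-1$ steps, and then use this bound. Their laws at time $i$ are within $C((3/4)^i|x-x'|)^{r\wedge1}$ in total variation. So the mixing coefficients decay geometrically, uniformly in $j$, and \textbf{A3} holds.

\medskip
\noindent\emph{Conclusion.} Take the least $j$ with $N\ge A\delta_n^{-1/\lambda}$, where $A$ is a large constant. Under \textbf{OS},
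\[
\sqrt n\,\omega\Lambda_N\le C\sqrt n\,N^{1-r-s-\beta}\le CA^{1-r-s-\beta}.
\]
Under \textbf{SS}, $\Lambda_N\le C/n$. In both cases the two laws are within $1/2$ in total variation for large $n$, while $|\theta_+-\theta_-|\ge(2A)^{-\lambda}\delta_n$. Under one of them, any estimator makes an error of at least $|\theta_+-\theta_-|/2$ with probability at least $1/4$.

Finally, if $\beta<s$, take standard normal innovations and the parameters $1$ and $1-c/\sqrt n$. The two hidden chains are Gaussian linear autoregressions. Their Kullback--Leibler divergence over $n$ steps is at most $Cc^2$, and the same argument applies for small $c$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

We first record some ergodic properties. Suppose that $\cc$ is continuous, $|b(x)|\le\rho'|x|+M$ with $\rho'<1$, $1/M\le\sigma\le M$ and $g\in\mathcal D$. Then $1+|x|$ satisfies a geometric drift condition and compact sets are small. So the chain has a unique stationary law and is geometrically mixing \cite[Chapters 15--16]{MT}. All its moments are finite.

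The stationary law is continuous in total variation when $\cc$ converges locally uniformly within these bounds and $g$ converges in $\mathcal D$. Indeed, the stationary laws are tight, and every weak limit is stationary for the limiting kernel. One further transition turns weak convergence into pointwise convergence of densities. The same continuity follows for $\PP^n_{\cc,g}$, for fixed $n$.

Let $\overline{\mathcal C}\supset\mathcal C$ be the set of pairs for which $b(x)-\rho x$ and $\log\sigma$ are continuous and vanish at infinity, with the uniform topology. We write $\psi(x,y)=(y-b(x))/\sigma(x)$.

\medskip
\noindent\emph{Step 1: enlarged observations.} Write $g=\sum_j\pi_j\mathcal N(a_j,\varsigma^2)$. For $\cc\in\overline{\mathcal C}$, put $\tau=\frac12\varsigma\inf\sigma$ and let $\mathsf n$ be the density of $\mathcal N(0,\tau^2)$. For $z=(z_1,z_2)$ with $z_2\varsigma>\tau$, let $p_z$ be the density of
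\[
\sum_j\pi_j\,\mathcal N(z_1+z_2a_j,\ z_2^2\varsigma^2-\tau^2).
\]
A transition of the chain can be made in two stages: draw $V_{i+1}$ from $p_{\cc(X_i)}$, and then draw $X_{i+1}$ from $\mathsf n(\cdot-V_{i+1})$.

Let $\xi=(V_0,Y_0,V_1,Y_1,V_2)$, with density $q$, and let $f_V$ be the density of $V_0$. For a value $(v_0,t_0',v_1,t_1',v_2)$ of $\xi$, set
\[
F(x,z,y,z')=f_V(v_0)\,\mathsf n(x-v_0)f_\varepsilon(t_0'-x)\,p_z(v_1)\,\mathsf n(y-v_1)f_\varepsilon(t_1'-y)\,p_{z'}(v_2),
\]
and put $\Pi=F/q$. Then $\Pi(x,\cc(x),y,\cc(y))$ is the density of $(X_0,X_1)$ given $\xi$. Define
\[
e_m(x,y)=(\partial_{z_m'}\Pi)(x,\cc(x),y,\cc(y)),\qquad m=1,2 .
\]
Let $\mathcal T$ be the closure in $L^2(q)$ of $\{\E[H(\eta_1)\mid\xi]:H\in\mathcal H_g\}$. We will show that, generically, every $e_m(x,y)$ belongs to $\mathcal T$.

\medskip
\noindent\emph{Step 2: smoothness.} We claim that, for small $\varrho>0$, the map $\Pi$ is infinitely differentiable from $\{|z-\cc(x)|<\varrho,\ |z'-\cc(y)|<\varrho\}$ to $L^2(q)$. Moreover, for each partial derivative $\partial$ of any order, including order zero,
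\begin{equation}\label{smoothPi}
\|\partial\Pi(x,z,y,z')\|_{L^2(q)}\le C_\partial(1+|x|)^{-2}.
\end{equation}
Indeed, $q$ is at least the integral of $F(x',\cc(x'),y',\cc(y'))$ over $|x'-x|\le\varrho$, $|y'-y|\le\varrho$. By Jensen's inequality, with the supremum taken over this square,
\[
\int\frac{(\partial F)^2}{q}\,d\xi\le C\sup_{x',y'}\int\frac{(\partial F(x,z,y,z'))^2}{F(x',\cc(x'),y',\cc(y'))}\,d\xi .
\]
By Leibniz' rule, the last integrand is bounded by a finite sum of products of $f_V(v_0)$ and six ratios. The two ratios coming from $f_\varepsilon$ have bounded integrals, by \textbf{A4}. The two coming from $\mathsf n$ are at most $Ce^{-c(x-v_0)^2}$ and $C$. The two coming from $p$ have bounded integrals. To see this, use the Cauchy--Schwarz inequality to reduce to one mixture component. The two normal laws involved then have close means and variances, since $\cc$ is uniformly continuous. What remains is $\E[e^{-c(x-V_0)^2}]\le C(1+|x|)^{-4}$. This proves \eqref{smoothPi}. Differentiability in $L^2(q)$ follows from Taylor's formula with integral remainder.

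\medskip
\noindent\emph{Step 3: two singularities.} Let $\cc\in\mathcal C$ equal $(\rho x,1)$ outside a compact set. Fix $m\in\{1,2\}$ and $x_0\ne y_0$, and put $u_0=\psi(x_0,y_0)$. After an arbitrarily small $C_c^\infty$ change of $b$, we may assume:
\begin{itemize}
\item[(G)] $u_0$ is a regular value of both $\psi(\cdot,x_0)$ and $\psi(\cdot,y_0)$, and it differs from $\psi(y_0,x_0)$ and $\psi(y_0,y_0)$.
\end{itemize}
To arrange this, first change $b'(x_0)$ so that $\partial_x\psi(x_0,y_0)\ne0$. Take a compact neighbourhood $U\not\ni y_0$ of $x_0$ on which $\partial_x\psi(\cdot,y_0)\ne0$ and $\psi(\cdot,x_0)\ne u_0$. Now add to $b$ a small multiple of a bump supported in $U$ and nonzero at $x_0$. This preserves the two properties on $U$ and changes nothing outside $U$, while $u_0$ moves through an interval. By Sard's theorem, almost every small multiple gives (G).

Let $\iota=\pm1$ be such that $\kappa_0=-\iota\,(b'(x_0)+\sigma'(x_0)u_0)>0$. Fix an integer $\ell\ge2$, and a bump $\chi$ equal to $1$ near zero and supported in $|x|<|x_0-y_0|/2$. With $\mathbf e_1,\mathbf e_2$ the canonical basis of $\R^2$, set
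\begin{equation}\label{kinks}
\tilde\cc(x)=\cc(x)+\mu\,\chi(x-x_0)\big(\iota(x-x_0)\big)_+^\ell\,\mathbf e_1+\mu\,\chi(x-y_0)(x-y_0)_+^\ell\,\mathbf e_m .
\end{equation}
For small $\mu>0$, the pair $\tilde\cc=(\tilde b,\tilde\sigma)$ belongs to $\overline{\mathcal C}$ and satisfies (G) with the same $u_0$. We claim that, in the model $\tilde\cc$,
\begin{equation}\label{point}
e_m(x_0,y_0)\in\mathcal T .
\end{equation}

Let $\Xi\in L^2(q)$ be orthogonal to $\mathcal T$. The function $\Phi=\langle\Xi,\Pi\rangle$ is smooth by Step 2. Put $y(x,u)=\tilde b(x)+\tilde\sigma(x)u$ and
\[
K(u)=\int\tilde\sigma(x)\,\Phi\big(x,\tilde\cc(x),y(x,u),\tilde\cc(y(x,u))\big)\,dx .
\]
Then $K$ is continuous, and $\int HK=\langle\Xi,\E[H(\eta_1)\mid\xi]\rangle=0$ for all $H\in\mathcal H_g$. So $K$ is $g$ times a polynomial of degree at most two. In particular, $K$ is smooth.

We now examine $K$ near $u_0$. By (G), the set $Z=\{x:y(x,u_0)\in\{x_0,y_0\}\}$ is finite, contains $x_0$ and does not contain $y_0$. Moreover, $y(x,u_0)$ stays away from $\{x_0,y_0\}$ as $|x|\to\infty$. When $\rho=0$ this last fact also follows from (G), because $\psi(\cdot,y)$ is then constant near infinity. Split the integral by a smooth partition of unity subordinate to small neighbourhoods of the points of $Z$ and to the complement of $Z$.

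Away from $Z$, the integrand is smooth in $u$, and \eqref{smoothPi} allows differentiation under the integral. Near a point of $Z\setminus\{x_0\}$, the function $\tilde\cc(x)$ is smooth and $\partial_xy\ne0$. Taking $y$ as the variable of integration, we see that this piece is also smooth in $u$. Hence the piece near $x_0$ must be smooth too.

In that piece write $x=x_0+\iota t$, $u=u_0+\zeta$ and $\sigma_0=\sigma(x_0)$. Then $y(x,u)-y_0=\Gamma(t,\zeta)+\mu t_+^\ell$, where $\Gamma$ is smooth, $\Gamma(0,\zeta)=\sigma_0\zeta$ and $\partial_t\Gamma(0,0)=-\kappa_0$. If the last argument of $\Phi$ is replaced by $\cc(y)$, the integrand becomes smooth in $u$. The difference between the two integrands is
\[
\mu\,(\Gamma+\mu t_+^\ell)_+^\ell\,A(t,\zeta,\mu t_+^\ell),
\]
where, with $y=y_0+\Gamma(t,\zeta)+a$,
\[
A(t,\zeta,a)=\sigma(x)\int_0^1\partial_{z_m'}\Phi\big(x,\ \cc(x)+a\mathbf e_1,\ y,\ \cc(y)+\vartheta\mu(y-y_0)^\ell\mathbf e_m\big)\,d\vartheta .
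\]
The function $A$ is smooth near the origin, and $A(0)=\sigma_0\langle\Xi,e_m(x_0,y_0)\rangle$. The integral of $\Gamma_+^\ell A(t,\zeta,0)$ against the cutoff is smooth in $\zeta$, as one sees by taking $\Gamma$ as the variable of integration. We subtract it. For some small $t_1>0$, we find that
\[
J(\zeta)=\int_0^{t_1}\Big\{(\Gamma+\mu t^\ell)_+^\ell A(t,\zeta,\mu t^\ell)-\Gamma_+^\ell A(t,\zeta,0)\Big\}\,dt
\]
is smooth near $\zeta=0$. The cutoff no longer appears because the integrand vanishes unless $t\le C\zeta$. Indeed, $\Gamma+\mu t^\ell$ equals $\sigma_0\zeta$ at $t=0$ and has slope at most $-\kappa_0/2$ in $t$.

In particular $J(\zeta)=0$ for $\zeta\le0$, so all derivatives of $J$ vanish at zero. On the other hand, the substitution $t=\zeta\vartheta$ and dominated convergence give
\[
\lim_{\zeta\downarrow0}\frac{J(\zeta)}{\zeta^{2\ell}}=\mu\ell A(0)\int_0^{\sigma_0/\kappa_0}\vartheta^\ell(\sigma_0-\kappa_0\vartheta)^{\ell-1}d\vartheta .
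\]
Hence $A(0)=0$, which proves \eqref{point}.

\medskip
\noindent\emph{Step 4: the category argument.} For $\omega\in C_c(\R^2)$, put
\[
S_m(\omega)=\iint\omega\,e_m\,dx\,dy=\E\big[\omega(X_0,X_1)\,\partial_{z_m}\log p_z(V_2)|_{z=\cc(X_1)}\ \big|\ \xi\big].
\]
Given an open rectangle $U$, $m\in\{1,2\}$ and $\epsilon>0$, let $\mathcal O(U,m,\epsilon)$ be the set of $\cc\in\overline{\mathcal C}$ for which
\begin{equation}\label{open}
\big\|S_m(\omega)-\E[H(\eta_1)\mid\xi]\big\|_{L^2(q)}<\epsilon
\end{equation}
for some probability density $\omega\in C_c(U)$ and some $H\in\mathcal H_g$.

This set is open. For fixed $\omega$ and $H$, the square of the left side of \eqref{open} has the form
\[
\int\frac{(\iint Z_\cc F_\cc\,dx\,dy)^2}{\iint F_\cc\,dx\,dy}\,d\xi ,
\]
where $F_\cc$ is the density of $(X_0,X_1,\xi)$ and $Z_\cc$ is the variable whose conditional expectation is taken. When $\cc$ converges uniformly, $F_\cc$ converges pointwise and in $L^1$, and $Z_\cc$ converges pointwise with bounded fourth moments. So $Z_\cc^jF_\cc$ converges in $L^1$ for $j=0,1,2$. The integrand above converges in measure and is dominated by $\iint Z_\cc^2F_\cc\,dx\,dy$, which converges in $L^1$. The integral is therefore continuous in $\cc$.

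The set $\mathcal O(U,m,\epsilon)\cap\mathcal C$ is also dense in $\mathcal C$. Choose $(x_0,y_0)\in U$ with $x_0\ne y_0$. The pairs $\cc$ of Step 3 that satisfy (G) are dense in $\mathcal C$. For each of them, $\tilde\cc\in\mathcal O(U,m,\epsilon)$, by \eqref{point} and the continuity of $e_m$. By openness this remains true when $\tilde\cc-\cc$ is mollified. The resulting smooth perturbation has support in a fixed compact set and $C^{\ell-1}$ norm $O(\mu)$. As $\ell$ is arbitrary and $\mu$ can then be taken arbitrarily small, density follows.

Let $\mathcal R_g$ be the intersection of the sets $\mathcal O(U,m,\epsilon)\cap\mathcal C$ over rational $U$ and $\epsilon$ and over $m=1,2$. It is a dense $G_\delta$, by Baire's theorem. Let $\cc\in\mathcal R_g$. Shrinking $U$ to a point and $\epsilon$ to zero gives $e_m(x,y)\in\mathcal T$ for all $(x,y)$. Hence $S_m(\omega)\in\mathcal T$ for all $\omega$. For a direction $(\dot b,\dot\sigma)$, the score of the $i$th transition is
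\[
s_i=(\dot b,\sigma\dot\sigma)(X_i)\cdot\nabla_z\log p_z(V_{i+1})|_{z=\cc(X_i)} .
\]
It has finite moments of all orders. Truncating in $(X_0,X_1)$, we conclude that
\begin{equation}\label{inT}
\E[s_1\mid\xi]\in\mathcal T .
\end{equation}

\noindent\emph{Step 5: from scores to total variation.} This step is a version of the preservation of local asymptotic normality under loss of information \cite{LY}; we give a direct proof. Fix $\cc\in\mathcal R_g$ and $H\in\mathcal H_g$, and work under $(\cc,g)$.

By the continuity of the stationary law, we may start both alternatives from the stationary law of $(\cc,g)$, at a cost $o(1)$ in total variation. Keeping $\tau$ fixed, their likelihood ratios for the complete data are
\[
L_{n,1}=\prod_{i=0}^{n-1}\frac{p_{\cc_{1/\sqrt n}(X_i)}(V_{i+1})}{p_{\cc(X_i)}(V_{i+1})},\qquad L_{n,2}=\prod_{i=1}^n\Big(1+\frac{H(\eta_i)}{\sqrt n}\Big).
\]
Put $Z_n=n^{-1/2}\sum_{i=1}^n(s_i,H(\eta_i))$, $I_1=\E[s_1^2]$ and $I_2=\E[H(\eta_1)^2]$. The derivatives of $\log p_z(v)$ in $z$ are bounded by polynomials in $|v-z_1|$. Taylor's formula and the ergodic theorem therefore give
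\[
\log L_{n,j}=Z_{n,j}-I_j/2+o_\PP(1),\qquad j=1,2 .
\]
By the martingale central limit theorem, each $L_{n,j}$ converges in law to a lognormal variable of mean one. Since $\E[L_{n,j}]=1$, both sequences are uniformly integrable.

Let $\mathcal G=\sigma(V_i,Y_i:i\in\mathbb Z)$. Given $\mathcal G$, the $X_i$ are independent, and the law of $X_i$ depends only on $(V_i,Y_i,V_{i+1})$. Put $S_i=\E[s_i\mid\mathcal G]$ and $T_i=\E[H(\eta_i)\mid\mathcal G]$. Then $S_1=\E[s_1\mid\xi]$ and $T_1=\E[H(\eta_1)\mid\xi]$. Both $S_i$ and $T_i$ are measurable with respect to $\mathcal G_i=\sigma(Y_j,V_{j+1}:j\le i)$ and centered given $\mathcal G_{i-2}$. So the limit $\Sigma$ of the covariance matrix of $n^{-1/2}\sum_{i=1}^n(S_i,T_i)$ satisfies
\begin{equation}\label{longrun}
\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}\le3\,\E[(S_1-T_1)^2].
\end{equation}

Draw a second copy $X'$ of the chain, conditionally independent of $X$ given $\mathcal G$, and form $Z_n'$ and $L_{n,j}'$ from it. Given $(V_i)$, the triples $(Y_i,X_i,X_i')$ are independent, with laws depending only on $(V_i,V_{i+1})$. The joint process is thus geometrically mixing. By the central limit theorem for strongly mixing sequences \cite{Dou}, $(Z_n,Z_n')$ is asymptotically normal with cross-covariance $\Sigma$.

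For $M>0$, put $U_n=L_{n,1}\wedge M-L_{n,2}\wedge M$, and define $U_n'$ likewise. Then $\E[(\E[U_n\mid\mathcal G])^2]=\E[U_nU_n']$. Let $n\to\infty$ and then $M\to\infty$. The Gaussian limit and uniform integrability give
\[
\limsup_{n\to\infty}\E\big|\E[L_{n,1}-L_{n,2}\mid\mathcal G]\big|\le\big(e^{\Sigma_{11}}+e^{\Sigma_{22}}-2e^{\Sigma_{12}}\big)^{1/2}.
\]
The expectation on the left bounds the total variation distance between the two laws of the $\mathcal G$-measurable vector $(Y_1,\dots,Y_n)$. The entry $\Sigma_{11}$ does not depend on $H$. By \eqref{inT}, \eqref{longrun} and the Cauchy--Schwarz inequality, $H$ can be chosen so that $\Sigma_{12}$ and $\Sigma_{22}$ are arbitrarily close to $\Sigma_{11}$. The right side is then arbitrarily small. \qed

\subsection{Proof of Corollary~\ref{cor:pointwise}}\label{app:pointwise}

Finite normal mixtures with a common variance are dense in $\mathcal D$. To approximate a given density, truncate it smoothly, convolve with a narrow normal density, replace the convolution by a Riemann sum, and standardize. Let $\mathcal D_0$ be a countable dense set of such mixtures.

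For each $\theta$, the map $\cc\mapsto\cc_\theta$ is a homeomorphism of $\mathcal C$. So the set of $\cc$ such that $\cc_\theta\in\mathcal R_g$ for all $(\theta,g)\in\mathbb Q\times\mathcal D_0$ is a dense $G_\delta$. Fix such a $\cc$ and a sequence of estimators $T_n$. For each integer $M\ge1$, put
\[
F_M=\Big\{(\theta,g)\in\R\times\mathcal D:\ \sup_n\E_{\cc_\theta,g}\Big[1\wedge\frac{\sqrt n\,|T_n-\theta|}{M}\Big]\le\frac18\Big\}.
\]
This set is closed, since $\PP^n_{\cc_\theta,g}$ is continuous in total variation. The union of the $F_M$ contains every point at which $\sqrt n(T_n-\theta)$ is bounded in probability.

Suppose that some $F_M$ has an interior point. Then it has one, $(\theta,g)$, in $\mathbb Q\times\mathcal D_0$. Apply Theorem~\ref{thm:generic} at $\cc_\theta$ with the direction $(M\dot b,M\dot\sigma)$. It gives $H\in\mathcal H_g$ such that, for large $n$, the laws at
\[
(\theta+M/\sqrt n,\ g)\qquad\text{and}\qquad(\theta,\ g(1+H/\sqrt n))
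\]
are within $1/2$ in total variation. For large $n$ both points lie in $F_M$, so the two expected losses add up to at most $1/4$. But the two losses add up to at least $1$ for every value of $T_n$, so their expectations add up to at least $1/2$. This contradiction shows that every $F_M$ is nowhere dense. \qed

\end{document}
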